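\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{algorithm,algorithmic,enumitem}
\setenumerate[1]{label=(\roman*)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\CombEXP}{\textsc{CombEXP}}
\DeclareMathOperator{\zrk}{zrk}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Yannakakis theorem for linear bandits:\\ no small lift suffices for matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear bandit algorithm \CombEXP{} runs mirror descent on the coordinates of a polytope. Braun and Pokutta left open whether its \(O(T^{2/3})\) regret improves to \(O(\sqrt T)\). We determine the rate against adaptive adversaries for \emph{every} choice of coordinates, including lifts to polytopes with arbitrarily many facets. It is always \(\sqrt T\) or \(T^{2/3}\). Up to a factor of two, the number of coordinates needed for \(\sqrt T\) is the least number of \emph{signed} rank-one matrices that sum to the slack matrix and vanish on its zeros. This number can be exponentially smaller than the extension complexity. Nevertheless we prove that it is at least \(2^{r^{1/12}}\) for perfect matchings on \(r\) vertices. Thus no lift of polynomial dimension repairs the algorithm for matchings, and the superpolynomial lower bound for the matching polytope survives arbitrary cancellations.
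\end{abstract}

\section{Introduction}

In a linear bandit problem a forecaster repeatedly picks an action \(a_t\) from a finite set \(A\subseteq\R^n\), an adversary picks a loss vector \(L_t\), and only the number \(\ip{L_t}{a_t}\) is revealed. The forecaster wants to keep the regret
\[
R_T=\sum_{t=1}^T\ip{L_t}{a_t}-\min_{a\in A}\sum_{t=1}^T\ip{L_t}{a}
\]
small. When \(A\) is exponentially large, it is natural to keep one weight per coordinate instead of one per action. The algorithm \CombEXP{} \cite{Combes} updates these weights multiplicatively, projects them onto the convex hull \(P\) of \(A\), and samples an action with the resulting mean.

Braun and Pokutta \cite{BP} extended \CombEXP{} to arbitrary polytopes and proved a regret of \(O(T^{2/3})\) against adaptive adversaries. They could not verify an identity behind the \(O(\sqrt T)\) bound of \cite{Combes}, and left that rate open even in expectation. Their motivating example was the matching polytope. It has no small linear description, but the algorithm does not need one: an optimization oracle is enough.

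This feature leaves much room for repairs. One may add coordinates, say one for every pair of edges, and run the algorithm on any polytope \(Q\) that projects onto \(P\). Unlike an extended formulation, \(Q\) may have any number of facets. We therefore ask:
\begin{quote}
\emph{How many coordinates does mirror descent need for \(\sqrt T\) regret on a given polytope, and are polynomially many enough for matchings?}
\end{quote}
We answer the first question by a factorization theorem, and the second in the negative.

\subsection*{Related work}

Regret of order \(\sqrt T\) is attainable by methods that do not work coordinate by coordinate. These include exponential weights over all actions \cite{Bartlett,ZL}, self-concordant barriers \cite{AHR,Lee,ZL}, and log-concave sampling \cite{HK}. Our lower bounds do not concern them. Mirror descent on lifted polytopes was used in \cite{RHV} with full information, and in \cite{Maiti} for bandit shortest paths. A different weakness of \CombEXP{}, its exploration of rare coordinates, is noted in \cite{KPMP}.

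Yannakakis \cite{Yan} proved that the least number of facets of a lift equals the nonnegative rank of the slack matrix. Rothvo\ss{} \cite{Roth} proved that this rank is exponential for perfect matchings, and an exponential bound on the positive semidefinite rank appears in \cite{OAI}. These results concern factorizations with positive factors. The factors that arise here have arbitrary signs and magnitudes. The zero pattern alone gives no useful bound either, since \(O(r^4)\) rectangles cover the support of the matching slack matrix \cite{Yan}.

\subsection*{Contribution}

\begin{enumerate}
\item \emph{A dichotomy for all lifts.} Call a lift \emph{resolving} if the slack of every facet of \(P\) is a linear combination of the coordinates that vanish over that facet. On a resolving lift \CombEXP{} achieves \(O(\sqrt T)\) pseudo-regret, and a linear correction gives this rate with high probability. On any other lift the pseudo-regret is \(\Omega(T^{2/3})\), for every separable regularizer and every admissible sampling rule and tuning (Theorem~\ref{thm:dichotomy}).

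\item \emph{A factorization theorem.} The least number of coordinates of a resolving lift is, up to a factor of two, the \emph{zero-preserving rank} of the slack matrix (Theorem~\ref{thm:factor}). This rank is quadratic for all matroids representable over \(\R\), and it can be exponentially below the extension complexity.

\item \emph{Matchings need superpolynomially many coordinates.} Our main result is that the zero-preserving rank for perfect matchings of \(K_r\) is at least \(2^{r^{1/12}}\) (Theorem~\ref{thm:matching}). Every smaller lift has pseudo-regret \(\Omega(T^{2/3})\), even if projections onto it are free.
\end{enumerate}

\subsection*{Outline}

Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:dichotomy}, \ref{sec:factor} and~\ref{sec:matching} prove the three results in order. The proof in Section~\ref{sec:matching} involves no learning and can be read separately.

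\section{Preliminaries}
\label{sec:prelim}

We assume that \(A\) spans \(\R^n\), that \(n\ge2\), and that some vector \(\one\) satisfies \(\ip{\one}{a}=1\) for all \(a\in A\). For perfect matchings, or any family of sets of equal size, this holds after passing to the span of \(A\). In general it means that the adversary may add a common offset to all losses. For each facet \(G\) of \(P=\operatorname{conv}A\), fix \(s_G\in\R^n\) with \(\ip{s_G}{x}\ge0\) on \(P\) and equality exactly on \(G\). The \emph{slack matrix} has entries \(S(G,a)=\ip{s_G}{a}\).

Losses satisfy \(|\ip{L_t}{a}|\le1\) on \(A\). The adversary knows the algorithm, and \(L_t\) may depend on the history before round \(t\). We write \(\E_t\) for expectation given this history and \(L_t\). The \emph{pseudo-regret} is
\[
\bar R_T=\max_{x\in P}\E\sum_{t=1}^T\ip{L_t}{a_t-x}\le\E R_T .
\]

A \emph{lift with \(m\) coordinates} is a polytope \(Q\subseteq\R^m_{\ge0}\), on which no coordinate is identically zero, together with a linear map \(\pi\) such that \(\pi(Q)=P\). Let \(Z(G)\) be the set of coordinates that vanish on \(Q\cap\pi^{-1}(G)\). The lift is \emph{resolving} if for every facet \(G\) there are real numbers \(c_i^G\) with
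\begin{equation}\label{eq:resolve}
\ip{s_G}{\pi y}=\sum_{i\in Z(G)}c^G_iy_i\qquad\text{for all }y\in Q .
\end{equation}

A \emph{separable regularizer} is a function \(\psi(y)=\sum_i\varphi_i(y_i)\) with the following properties. Each \(\varphi_i\) is continuous on \([0,\infty)\) and twice continuously differentiable on \((0,\infty)\). Its second derivative has a positive lower bound on bounded sets, and \(\varphi_i'(0+)=-\infty\). Examples are the Tsallis entropies with exponent in \((0,1)\) and the \emph{entropy} \(\varphi_i(y)=y\ln y\). The Bregman divergence is \(D(z,y)=\psi(z)-\psi(y)-\ip{\nabla\psi(y)}{z-y}\).

\section{A regret dichotomy for lifted \CombEXP{}}
\label{sec:dichotomy}

Algorithm~\ref{alg} is \CombEXP{} with its state kept in a lift. The parameters \(\eta,\gamma\) may depend on \(T\), and \(q_t\) may be any function of the history that has the prescribed mean. We call these choices \emph{\(\kappa\)-admissible} if \(M_t\) is always invertible and \(\eta\|M_t^{-1}\|\le\kappa\). This is the usual requirement that the steps be bounded; the step-size condition in \cite{BP} gives \(\kappa=1\).

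\begin{algorithm}
\caption{Lifted \CombEXP{}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE lift \((Q,\pi)\), regularizer \(\psi\), relative interior points \(y_1\in Q\) and \(u\in P\), \(\eta>0\), \(\gamma\in[0,1/2]\)
\FOR{\(t=1\) \TO \(T\)}
\STATE \(x_t\leftarrow\pi y_t\) and \(\bar x_t\leftarrow(1-\gamma)x_t+\gamma u\)
\STATE Choose a distribution \(q_t\) on \(A\) with mean \(\bar x_t\), and set \(M_t\leftarrow\sum_aq_t(a)aa^\top\).
\STATE Play \(a_t\sim q_t\) and set \(\hat L_t\leftarrow\ip{L_t}{a_t}M_t^{-1}a_t\).
\STATE\label{line:step} \(y_{t+1}\leftarrow\argmin_{y\in Q}\ \eta\ip{\hat L_t}{\pi y}+D(y,y_t)\)
\ENDFOR
\end{algorithmic}
\end{algorithm}

In this section \(c\) and \(C\) denote positive constants that may change from line to line. They depend only on \(A,Q,\pi,\psi,y_1,u\) and \(\kappa\).

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Fix a lift and the points \(y_1,u\).
\begin{enumerate}
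\item If the lift is resolving and \(\psi\) is the entropy, there are choices, \(\kappa\)-admissible for a constant \(\kappa\), with \(\bar R_T\le C\sqrt T\). If a suitable vector is subtracted from \(\hat L_t\) in Line~\ref{line:step}, then \(R_T\le C\sqrt{T\ln(2/\delta)}\) with probability at least \(1-\delta\).
\item If the lift is not resolving, fix any separable \(\psi\) and any \(\kappa\). For all large \(T\) and all \(\kappa\)-admissible choices, some adversary forces \(\bar R_T\ge cT^{2/3}\).
\end{enumerate}
\end{theorem}

We first record some basic bounds. Write \(\Delta y_t=y_{t+1}-y_t\) and \(\Delta x_t=\pi\Delta y_t\). All iterates are strictly positive, because \(\varphi_i'(0+)=-\infty\). The optimality condition for Line~\ref{line:step} says that
\begin{equation}\label{eq:normal}
N_t:=\nabla\psi(y_{t+1})-\nabla\psi(y_t)+\eta\pi^\top\hat L_t
\quad\text{satisfies}\quad\ip{N_t}{z-y_{t+1}}\ge0\quad(z\in Q).
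\end{equation}

\begin{lemma}[Basic bounds]
For every \(z\in Q\),
\begin{gather}
\E_t\|M_t^{-1}a_t\|\le C,\label{eq:L1}\\
\|\Delta y_t\|^2\le C\eta\|\hat L_t\|\,\|\Delta x_t\|,\qquad\|\Delta y_t\|\le C\eta\|\hat L_t\|,\label{eq:move}\\
D(z,y_{t+1})-D(z,y_t)+\ip{N_t}{z-y_{t+1}}\le\eta\ip{\hat L_t}{\pi z-x_t}+C\eta^2\|\hat L_t\|^2.\label{eq:three}
\end{gather}
\end{lemma}
\begin{proof}
For \eqref{eq:L1} we use a classical property of weighted least squares \cite{BT}. By Cramer's rule and the Cauchy--Binet formula, \(M_t^{-1}\sum_aq_t(a)v_aa\) is a convex combination of the solutions \(\theta\) of the systems \(\ip{\theta}{a}=v_a\), \(a\in A'\), over the bases \(A'\subseteq A\). Taking for \(v\) the indicator of one action bounds \(q_t(a)\|M_t^{-1}a\|\) independently of \(q_t\).

Strong convexity and \eqref{eq:normal} with \(z=y_t\) give \(c\|\Delta y_t\|^2\le-\eta\ip{\hat L_t}{\Delta x_t}\), which implies \eqref{eq:move}. The left side of \eqref{eq:three} equals \(\eta\ip{\hat L_t}{\pi z-x_{t+1}}-D(y_{t+1},y_t)\), so \eqref{eq:three} follows from \eqref{eq:move}.
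\end{proof}

The exponent in (ii) is tight. Let \(q_t\ge\gamma\mu\) for a fixed distribution \(\mu\) with full support and mean \(u\). Then \(\E_t\|\hat L_t\|^2\le C/\gamma\), and summing \eqref{eq:three} gives \(\bar R_T\le C(1/\eta+\eta T/\gamma+\gamma T)\). Take \(\eta=\gamma^2=T^{-2/3}\).

\subsection{Proof of Theorem~\ref{thm:dichotomy}(i)}

The following lemma takes the place of the identity questioned in \cite{BP}.

\begin{lemma}\label{lem:variance}
Let the lift be resolving and let \(y\in Q\). There is a linear map \(\rho\colon\R^n\to\R^m\) of norm at most \(C\) such that \(\ip{\rho(f)}{z}=\ip{f}{\pi z}\) for \(z\in Q\), and
\[
\sum_iy_i\rho_i(f)^2\le C\ip{b}{\pi y}\qquad\text{whenever }\ip fa^2\le\ip ba\text{ for all }a\in A .
\]
\end{lemma}
\begin{proof}
Extend \(c^G\) from \eqref{eq:resolve} by zeros. We have \(\sum_iy_i(c_i^G)^2\le C\ip{s_G}{\pi y}\). Indeed, both sides are linear in \(y\), and the left side vanishes at every vertex of \(Q\) where the right side does.

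The point \(x=\pi y\) lies in a simplex of the barycentric subdivision of \(P\). So there is a chain of faces \(\emptyset=G_0\subset G_1\subset\dots\subset G_n=P\) and a convex combination \(x=\sum_j\lambda_jx^{(j)}\), where \(x^{(j)}\) is the average of \(A\cap G_j\). Let \(s_k\) be a facet slack that vanishes on \(G_{k-1}\) but not on \(G_k\), and let \(c^k\) be its coefficient vector. The \(s_k\) form a basis. For \(f=\sum_k\alpha_ks_k\) put \(\rho(f)=\sum_k\alpha_kc^k\).

On \(G_k\) the functionals \(s_1,\dots,s_k\) are independent and the others vanish. Hence
\[
\alpha_k^2\le C\max_{a\in A\cap G_k}\ip fa^2\le C\ip{b}{x^{(j)}}\qquad(j\ge k).
\]
Also \(\ip{s_k}{x}\le C\sum_{j\ge k}\lambda_j\). Therefore \(\sum_iy_i\rho_i(f)^2\le C\sum_k\alpha_k^2\ip{s_k}{x}\le C\ip bx\). The constants are uniform because there are finitely many chains.
\end{proof}

Let \(\gamma>0\), and let \(q_t\) maximize \(\ln\det M_t\) among the distributions with mean \(\bar x_t\). The Lagrange multiplier \(b_t\) of the mean constraint satisfies
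\[
a^\top M_t^{-1}a\le\ip{b_t}{a}\quad(a\in A),\qquad\ip{b_t}{\bar x_t}=n .
\]
The second relation holds because the first is tight on the support of \(q_t\). Thus \(\ip{b_t}{x_t}\le2n\). Since \(u\) is a relative interior point, also \(\max_{a\in A}\ip{b_t}{a}\le1/\beta\), where \(\beta=c\gamma\).

We use \(\hat L_t-\beta b_t\) as the corrected estimate. This is a linear majorant of the quadratic correction of \cite{Bartlett}; such a majorant is used for \(m\)-sets in \cite{BCC}.

Apply Lemma~\ref{lem:variance} at \(y_t\) and put \(Y_t=\sum_iy_{t,i}\rho_i(\hat L_t)^2\). The columns \(f_j\) of \(M_t^{-1/2}\) satisfy \(\ip{f_j}{a}^2\le\ip{b_t}{a}\). Moreover
\[
\E_t\hat L_t\hat L_t^\top\preceq M_t^{-1}=\sum_jf_jf_j^\top
\quad\text{and}\quad
\hat L_t\hat L_t^\top\preceq\beta^{-1}M_t^{-1}.
\]
Hence \(\E_tY_t\le C\) and \(Y_t\le C/\gamma\). We also have \(\|M_t^{-1}\|\le C/\gamma\), \(\|\rho(\hat L_t)\|\le C/\gamma\) and \(\|\rho(\beta b_t)\|\le C\).

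Take \(\eta=c\gamma\), so small that every entry of the lifted loss is at most \(1/\eta\) in absolute value. The standard bound for entropic mirror descent \cite[Lemma~A.1]{BP} then gives, for \(\beta'\in\{0,\beta\}\) and all \(a\in A\),
\begin{equation}\label{eq:omd}
\sum_t\ip{\hat L_t-\beta'b_t}{x_t-a}\le\frac C\eta+C\eta\sum_t(Y_t+1).
\end{equation}
For \(\beta'=0\), taking expectations yields \(\bar R_T\le C(1/\gamma+\gamma T)\). This proves the first claim.

Now let \(\beta'=\beta\) and \(l=\ln((|A|+3)/\delta)\). For \(x\in P\) we have \(|\ip{\hat L_t}{x}|\le1/\beta\) and \(\E_t\ip{\hat L_t}{x}^2\le\ip{b_t}{x}\). From \(e^z\le1+z+z^2\) for \(|z|\le1\) we get
\[
\E_t\exp\bigl(\pm\beta\ip{\hat L_t-L_t}{x}-\beta^2\ip{b_t}{x}\bigr)\le1 .
\]
Similarly \(\E_t\exp(c\gamma Y_t)\le\exp(C\gamma)\). By Markov's inequality, and Azuma--Hoeffding for the last item, each of the following fails with probability at most \(e^{-l}\):
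\begin{align*}
\sum_t\ip{\hat L_t-\beta b_t-L_t}{a}&\le l/\beta\quad(a\in A),&
\sum_t\ip{L_t-\hat L_t}{x_t}&\le2n\beta T+l/\beta,\\
\sum_tY_t&\le C(T+l/\gamma),&
\sum_t\ip{L_t}{a_t-\bar x_t}&\le\sqrt{2Tl}.
\end{align*}
Combine these with \eqref{eq:omd}, \(\ip{b_t}{x_t}\le2n\) and \(\ip{L_t}{\bar x_t-x_t}\le2\gamma\). The result is \(R_T\le C(l/\gamma+\gamma T)\). Take \(\gamma=\sqrt{l/T}\); if this exceeds \(1/2\), use \(R_T\le2T\) instead. \qed

\subsection{Proof of Theorem~\ref{thm:dichotomy}(ii)}

First let \(\eta\le T^{-2/3}\). Repeat a loss vector for which \(x_1\) is not optimal. By \eqref{eq:L1} and \eqref{eq:move}, \(\E\|x_t-x_1\|\le C\eta t\). So each of the first \(cT^{2/3}\) rounds has expected regret at least \(c\), and no round has negative regret.

From now on \(\eta>T^{-2/3}\). The adversary will hold the iterate near a facet \(G\) for which \eqref{eq:resolve} fails. Actions off \(G\) are then rare and produce large estimates. We show that these estimates move the iterate too much for the regret to be small.

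Let \(z_0\) be a relative interior point of \(Q\cap\pi^{-1}(G)\). Put \(x^*=\pi z_0\) and \(F=Q\cap\pi^{-1}(x^*)\). Then \(z_0\) is a relative interior point of \(F\), and its zero coordinates are exactly \(Z=Z(G)\). Since \eqref{eq:resolve} fails, some \(w\) in the span of \(Q\) has
\[
w_i=0\quad(i\in Z),\qquad\ip{s_G}{\pi w}=1 .
\]
After subtracting a multiple of \(z_0\) we may assume \(\ip{\one}{\pi w}=0\), so that \(y_1\pm cw\in Q\).

Let \(h_t=(x_t-x^*)/\|x_t-x^*\|+Cs_G\), with \(0/0=0\) and with \(C\) so large that \(\ip{h_t}{u-x^*}\ge1\) always. The adversary plays
\[
L_t=\varepsilon_t\bigl(\sigma\one+\sigma^{3/2}h_t\bigr).
\]
Here \(\sigma\) is a small constant, and the scales \(\varepsilon_t\in(0,1]\) depend on the history. Until \(\sigma\) is fixed, the constants \(c,C\) do not depend on it. Comparison with \(x^*\) gives
\begin{equation}\label{eq:R}
\bar R_T\ge\tfrac12\sigma^{3/2}\mathcal R,\qquad
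\mathcal R:=\E\sum_t\varepsilon_t\bigl(\|x_t-x^*\|+\gamma\bigr).
\end{equation}
The observed loss lies in \([\sigma\varepsilon_t/2,\,2\sigma\varepsilon_t]\). By admissibility and \eqref{eq:L1},
\begin{equation}\label{eq:moments}
\eta\|\hat L_t\|\le C\sigma\varepsilon_t,\qquad
\E_t\|\hat L_t\|\le C\sigma\varepsilon_t,\qquad
\eta^2\E_t\|\hat L_t\|^2\le C\sigma^2\varepsilon_t^2\eta .
\end{equation}

The losses cannot steer \(y_t\) inside a fiber of \(\pi\), so the coordinates outside \(Z\) might decay. The scales prevent this.

\begin{lemma}\label{lem:regular}
There is \(c_0>0\) such that, for all small \(\sigma\) and then all large \(T\), the scales can be chosen so that in expectation at least \(T/2\) rounds are \emph{regular}: they have \(\varepsilon_t\ge c_0\) and \(y_{t,i}\ge c_0\) for all \(i\notin Z\).
\end{lemma}
\begin{proof}
Let \(V(y)=\min_{z\in F}D(z,y)\) and \(K=D(z_0,y_1)+1\). Choose \(v\in(0,1/2]\) such that
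\begin{equation}\label{eq:shift}
y\in Q,\quad z\in F,\quad D(z,y)\le2v\quad\Longrightarrow\quad y+z_0-z\in Q .
\end{equation}
This is possible by strong convexity, because each facet inequality of \(Q\) is either tight on all of \(F\) or strict at \(z_0\). Let \(\tau\) be the first time with \(V(y_\tau)\le v\). Set
\[
H_t=\begin{cases}K-D(z_0,y_t),&t<\tau,\\2v-V(y_t),&t\ge\tau,\end{cases}
\qquad\varepsilon_t=H_t/K .
\]
By \eqref{eq:three}, neither \(D(z_0,\cdot)\) nor \(V\) changes in round \(t\) by more than \(-H_t\xi_t\), where
\[
\xi_t=\bigl(\eta\ip{\hat L_t}{x_t-x^*}-C\eta^2\|\hat L_t\|^2\bigr)/H_t .
\]
By \eqref{eq:moments}, \(|\xi_t|\le C\sigma\le1/2\). Inductively \(H_t>0\) for all \(t\), and \(D(z_0,y_t)<K\) for \(t\le\tau\).

Except when \(t+1=\tau\), we have \(H_{t+1}\ge H_t(1+\xi_t)\). Since \(H_1,H_\tau\ge v\) and \(H_t\le K\), it follows that \(\sum_t\ln(1+\xi_t)\le C\). On the other hand,
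\[
\E_t\ln(1+\xi_t)\ge\E_t(\xi_t-\xi_t^2)\ge\eta\sigma^{3/2}\|x_t-x^*\|/K-C\sigma^2\eta .
\]
Using \(\eta T\ge T^{1/3}\), we obtain
\begin{equation}\label{eq:close}
\frac1T\sum_t\E\|x_t-x^*\|\le C\sigma^{1/2}+C\sigma^{-3/2}T^{-1/3}.
\end{equation}

Next, \(\Phi(y)=D(z_0,y)-V(y)\) does not increase after time \(\tau\). Indeed, let \(z\) attain \(V(y_{t+1})<2v\). As \(\pi z=\pi z_0\),
\[
\Phi(y_{t+1})-\Phi(y_t)\le\ip{\nabla\psi(y_{t+1})-\nabla\psi(y_t)}{z-z_0}=\ip{N_t}{z-z_0}\le0
\]
by \eqref{eq:normal} and \eqref{eq:shift}. So \(D(z_0,y_t)\le K+1\) at all times. This bounds the coordinates outside \(Z\) away from zero.

Finally, there is \(r_0>0\) such that \(D(z_0,y)\le K+1\) and \(\|\pi y-x^*\|\le r_0\) imply \(V(y)\le v\). Otherwise a sequence of counterexamples \(y^k\) converges to some \(z\in F\). But then \(D(z,y^k)\to0\): this is clear where \(z_i>0\), and where \(z_i=0\) the \(i\)-th term is eventually at most \(\varphi_i(0)-\varphi_i(y_i^k)\).

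Thus every round with \(\|x_t-x^*\|\le r_0\) has \(t\ge\tau\) and \(H_t\ge v\), and so is regular. Apply Markov's inequality to \eqref{eq:close}.
\end{proof}

Let \(J_t\) indicate that round \(t\) is regular and \(a_t\notin G\). The probability of \(a_t\notin G\) is at most \(C\ip{s_G}{\bar x_t}\), so \(\sum_t\E J_t\le C\mathcal R\).

\begin{lemma}\label{lem:moves}
For all small \(\sigma\) and then all large \(T\), we have \(\sum_t\E[J_t\|\Delta y_t\|]\ge c\sigma\eta T\).
\end{lemma}
\begin{proof}
We have \(1=\ip{s_G}{\pi w}=\E_t[\ip{s_G}{a_t}\ip{M_t^{-1}a_t}{\pi w}]\), and only actions outside \(G\) contribute. With Lemma~\ref{lem:regular} this gives
\[
\sum_t\E\bigl[J_t\,\eta|\ip{\hat L_t}{\pi w}|\bigr]\ge c\sigma\eta T .
\]
In a regular round \(\|\Delta y_t\|\le C\sigma\le c_0/2\), so the coordinates outside \(Z\) stay in a range where \(\varphi_i'\) is Lipschitz. Since \(w\) vanishes on \(Z\), the definition of \(N_t\) gives
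\[
\eta|\ip{\hat L_t}{\pi w}|\le|\ip{N_t}{w}|+C\|\Delta y_t\| .
\]
From \(y_1\pm cw\in Q\) and \eqref{eq:normal} we get \(|\ip{N_t}{w}|\le C\ip{N_t}{y_1-y_{t+1}}\). Now sum \eqref{eq:three} with \(z=y_1\). The offset \(\sigma\one\) cancels in expectation, so
\[
\sum_t\E|\ip{N_t}{w}|\le C(\sigma^{3/2}+\sigma^2)\eta T .
\]
For small \(\sigma\) this is at most half of the first bound.
\end{proof}

Fix \(\sigma\) now. By \eqref{eq:move} and Cauchy--Schwarz,
\[
\Bigl(\sum_t\E[J_t\|\Delta y_t\|]\Bigr)^2\le C\Bigl(\sum_t\eta\E\|\hat L_t\|\Bigr)\Bigl(\sum_t\E[J_t\|\Delta x_t\|]\Bigr).
\]
So Lemma~\ref{lem:moves} gives \(\sum_t\E[J_t\|\Delta x_t\|]\ge c\eta T\). Summing the identity
\[
\|\Delta x_t\|^2=\|x_{t+1}-x^*\|^2-\|x_t-x^*\|^2-2\ip{x_t-x^*}{\Delta x_t}
\]
and using \(\E_t\|\Delta x_t\|\le C\eta\varepsilon_t\) gives \(\sum_t\E\|\Delta x_t\|^2\le C(1+\eta\mathcal R)\). By Cauchy--Schwarz again,
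\[
c\eta^2T^2\le\Bigl(\sum_t\E J_t\Bigr)\Bigl(\sum_t\E\|\Delta x_t\|^2\Bigr)\le C\mathcal R(1+\eta\mathcal R).
\]
Hence \(\mathcal R\ge c\min\{\eta^2T^2,T\sqrt\eta\}\ge cT^{2/3}\), and \eqref{eq:R} finishes the proof. \qed

\section{A factorization theorem for resolving lifts}
\label{sec:factor}

The \emph{zero-preserving rank} \(\zrk(S)\) of a matrix \(S\) is the least number of real rank-one matrices that sum to \(S\) and vanish wherever \(S\) does. For a nonnegative matrix it lies between the rectangle covering number and the nonnegative rank. G\'al \cite{Gal} used similar signed decompositions, of the all-ones matrix, to characterize span programs.

\begin{theorem}[Factorization]\label{thm:factor}
Let \(S\) be the slack matrix of \(P\). The least number of coordinates of a resolving lift lies between \(\zrk(S)\) and \(2\zrk(S)\).
\end{theorem}
\begin{proof}
Given a resolving lift, choose \(y(a)\in Q\) over each \(a\in A\). Then \(S(G,a)=\sum_ic_i^Gy_i(a)\), and every term vanishes when \(a\in G\).

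Conversely, let \(S(G,a)=\sum_{i=1}^ku_i(G)v_i(a)\) be zero-preserving. Let \(y(a)\in\R^{2k}_{\ge0}\) list the positive and negative parts of the \(v_i(a)\), omitting those that are identically zero. Let \(Q\) be the convex hull of the \(y(a)\). The facet slacks span \(\R^n\), so \(a\) is a linear function of its column of \(S\), and hence of \(y(a)\). This defines \(\pi\). The face \(Q\cap\pi^{-1}(G)\) is the convex hull of the \(y(a)\) with \(a\in G\). If \(u_i(G)\ne0\), both parts of \(v_i\) vanish on this face. So \eqref{eq:resolve} holds.
\end{proof}

Resolving lifts can be far smaller than extended formulations, so bounds on extension complexity do not answer our question.

\begin{proposition}
\begin{enumerate}
\item The base polytope of a matroid on \(k\) elements that is representable over \(\R\) has \(\zrk(S)\le k^2+k\).
\item There are \(N\)-gons with \(\zrk(S)=O(\log^2N)\) and extension complexity \(\Omega(\sqrt{N/\log N})\).
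\end{enumerate}
\end{proposition}
\begin{proof}
(i) The nonnegativity constraints need \(k\) terms. Every other facet has slack \(\operatorname{rank}F-|B\cap F|\) at the basis \(B\), for some flat \(F\). Write a projection onto the span of \(F\) as \(v\mapsto\sum_{f\in F}\theta_f(v)f\). Computing its trace in the basis \(B\), with dual basis \((b^*)\), gives
\[
\operatorname{rank}F-|B\cap F|=\sum_{b\in B\setminus F}\ \sum_{f\in F}\theta_f(b)\,b^*(f).
\]
For each pair \((b,f)\) the term has rank one in \((F,B)\). If the slack is zero, then \(B\cap F\) spans \(F\) and every term vanishes.

(ii) Take vertices \((z,z^2)\), where \(z\) ranges over a set of \(k\)-bit integers. The edge through \(g\) and \(g'\) has slack
\[
\pm(z-g)(z-g')=\sum_{i,j}\pm2^{i+j}[z_i\ne g_i][z_j\ne g'_j],
\]
with signs depending only on \(g,g'\) and \(i,j\). Splitting by the bits \(z_i,z_j\) gives \(4k^2\) zero-preserving terms. By the proof of \cite[Theorem~8]{FRT}, some such polygon with \(k=\log_2N+O(1)\) has the stated extension complexity.
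\end{proof}

\section{A lower bound for perfect matchings}
\label{sec:matching}

For even \(r\), let \(S_r(U,M)=|M\cap\delta(U)|-1\). Here \(U\) ranges over the odd vertex sets of \(K_r\), \(M\) over its perfect matchings, and \(\delta(U)\) is the cut of \(U\).

\begin{theorem}[Matchings]\label{thm:matching}
For all large even \(r\), we have \(\zrk(S_r)\ge2^{r^{1/12}}\).
\end{theorem}

Each row of \(S_r\) is a nonnegative combination of facet slacks of the perfect matching polytope. Taking such combinations keeps a decomposition zero-preserving. So Theorems~\ref{thm:dichotomy} and~\ref{thm:factor} give the following.

\begin{corollary}
Let \(r\) be large and even. Fix any lift of the perfect matching polytope of \(K_r\) with fewer than \(2^{r^{1/12}}\) coordinates, any separable regularizer, and any \(\kappa\). Under all \(\kappa\)-admissible choices, Algorithm~\ref{alg} has worst-case pseudo-regret \(\Omega(T^{2/3})\) as \(T\to\infty\).
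\end{corollary}

\subsection{Proof of Theorem~\ref{thm:matching}}

We use Razborov's rank method \cite{Raz}, in the spirit of \cite{PR}. We construct a matrix \(W\) whose entrywise product with \(S_r\) has large rank, while \(W\) has small rank on every rectangle that avoids the zeros of \(S_r\), once a few rows and columns are deleted. Ranks ignore the sizes of coefficients, so cancellations do no harm.

The matrix encodes a parity contradiction on a graph with \(t\) nodes; parity contradictions were used for other polytopes in \cite{GJW}. Each node becomes a block of vertices carrying a representation of \(\mathrm{SL}_2\). On about \(27/196\) of the relevant dimension of a block, the local state of the contradiction is invisible. The invisible blocks percolate, and the one violated constraint can be hidden in their giant component.

Notation in this proof is independent of the earlier sections. Let \(t\) be large and odd, and put
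\[
h=\lfloor t/\ln^2t\rfloor,\qquad K=2^{10}t^4,\qquad N=2^{28}K^2t^2 .
\]
We prove that \(\zrk(S_r)>2^h/16\) for \(r=t(2N+26)=\Theta(t^{11})\). This suffices, because \(S_r\) is a submatrix of \(S_{r+2}\).

\subsubsection*{The graph}

\begin{lemma}\label{lem:graph}
There is \(c>0\) such that the following holds for all large \(t\) and all \(p\in[0.137,0.139]\). There are a connected \(12\)-regular multigraph \(H\) on \([t]\), a family of \emph{good} sets \(B\subseteq[t]\), and for each good \(B\) a component \(\core(B)\) of \(H[B]\) with at least two nodes, such that:
\begin{enumerate}
\item if \(B\subseteq B'\) are both good, then \(\core(B)\subseteq\core(B')\);
\item a set containing each node independently with probability \(p\) is good with probability at least \(1-e^{-ct}\).
\end{enumerate}
\end{lemma}
\begin{proof}
Let \(H_1\) be the union of the graphs of five independent uniform permutations of \([t]\). Let \(H\) be \(H_1\) together with an independent uniform Hamilton cycle. Call a component \emph{large} if it has at least \(\beta t\) nodes, where \(\beta=10^{-5}\). Call \(B\) good if \(H_1[B]\) has a large component and all its large components lie in one component of \(H[B]\). That component is \(\core(B)\). Property (i) is immediate.

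For (ii) it suffices, by averaging, to bound the failure probability over both \(B\) and \(H\). We may fix \(B\) with \(0.135t\le|B|\le0.14t\). Each node has ten slots in \(H_1\), for its images and preimages. Explore \(H_1[B]\) one component at a time, revealing one slot at a time, and stop after \(q=\lfloor t/1000\rfloor\) reveals.

At most \(2q\) nodes of \(B\) are discovered in this way. Each reveal returns a uniform element of a set of at least \(t-q\) nodes, which includes all undiscovered nodes of \(B\). So it discovers a new node of \(B\) with probability at least \(0.133\), and it lands in \(B\) with probability at most \(0.141\). Except with probability \(e^{-\Omega(t)}\), there are at least \(0.13q\) discoveries and at most \(0.15q\) landings.

In that case at most \(1.15q\) slots of nodes of \(B\) are revealed, so at most \(0.115q\) nodes are fully explored. The other discovered nodes, at least \(0.015q\ge\beta t\) of them, lie in the current component.

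There are at most \(1/\beta\) large components. Revealing successors on the Hamilton cycle one by one shows that it fails to join two given ones with probability at most \((1-\beta)^{\beta t}\).
\end{proof}

\subsubsection*{Cuts and matchings}

Each node of \(H\) becomes a \emph{block} with a set \(\Lambda\) of \(N+26\) left vertices and a set \(R\) of \(N\) right vertices. A block also has a set \(\Gamma\) of \(26\) labels, called \emph{ports}. The ports of all blocks are paired into \emph{wires}. Twelve ports of each block are paired along the edges of \(H\). The other fourteen form seven \emph{spare wires} inside the block. Define
\[
\Omega=\{(X,Y):X\subseteq\Lambda,\ Y\subseteq R,\ |X|=|Y|+13\},\qquad
\Sigma=\{\text{bijections }\Gamma\sqcup R\to\Lambda\},
\]
and let \(\Theta\) be the family of \(13\)-element subsets of \(\Gamma\).

Every \(U\in\Omega^t\) is an odd vertex set, since \(t\) is odd. Every \(\sigma\in\Sigma^t\) defines a perfect matching: a right vertex \(y\) of block \(v\) is matched to \(\sigma_v(y)\), and the images of the two ends of each wire are matched to each other. From now on \(S\) is the submatrix of \(S_r\) on \(\Omega^t\times\Sigma^t\).

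Write \(U_v=(X_v,Y_v)\). The pair \((U,\sigma)\) is \emph{aligned, with pattern \(w\in\Theta^t\)}, if \(X_v=\sigma_v(w_v\cup Y_v)\) for all \(v\). The pattern is then unique. A wire is \emph{violated} by \(w\) if exactly one of its ends lies in \(w\). Let \(k(w)\) count the violated wires. For an aligned pair,
\begin{equation}\label{eq:slack}
S(U,\sigma)=k(w)-1 .
\end{equation}
For \(f\colon\Theta^t\to\R\), define \(\Phi_\sigma f\colon\Omega^t\to\R\) to be \(f(w)\) at those \(U\) that are aligned with \(\sigma\) with pattern \(w\), and zero at all other \(U\). Then \(\Phi_\sigma=\bigotimes_v\phi_{\sigma_v}\) for the corresponding one-block maps \(\phi_{\sigma_v}\colon\R^\Theta\to\R^\Omega\).

\begin{lemma}\label{lem:spin}
There are nonzero orthogonal projections \(\Pi_0,\dots,\Pi_{13}\) of \(\R^\Theta\) that sum to the identity and commute with permutations of the ports, with \(\Pi_{13}\) projecting onto the constants. There are also mutually orthogonal subspaces \(E_0,\dots,E_{13}\) of \(\R^\Omega\). For a \emph{profile} \(\mathbf j\in\{0,\dots,13\}^t\) put \(\Pi_{\mathbf j}=\bigotimes_v\Pi_{j_v}\) and \(E_{\mathbf j}=\bigotimes_vE_{j_v}\). These objects satisfy:
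\begin{enumerate}
\item for every \(f\), the span of \(\{\Phi_\sigma f:\sigma\in\Sigma^t\}\) is the sum of the \(E_{\mathbf j}\) with \(\Pi_{\mathbf j}f\ne0\);
\item the orthogonal projection onto each \(E_j\) has constant diagonal;
\item \(p:=\dim E_{13}/\sum_{j\le13}\dim E_j\) tends to \(27/196\) as \(N\to\infty\).
\end{enumerate}
\end{lemma}
\begin{proof}
We use standard facts on representations of \(\mathrm{SL}_2\), see \cite{FH}. Let \(V=\R^2\) be the standard representation. Indexing basis tensors by subsets identifies \(\R^\Theta\) with the zero weight space of \(V^{\otimes\Gamma}\), and \(\R^\Omega\) with that of \(\mathcal V=V^{\otimes\Lambda}\otimes(V^*)^{\otimes R}\). Let \(\Pi_j\) and \(E_j\) come from the isotypic components of the irreducible representation of dimension \(2j+1\). The top component of \(V^{\otimes\Gamma}\) consists of the symmetric tensors, so \(\Pi_{13}\) projects onto the constants.

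(i) Under the identification \(\operatorname{Hom}(V^{\otimes\Gamma},\mathcal V)=\operatorname{Hom}(V^{\otimes(\Gamma\sqcup R)},V^{\otimes\Lambda})\), the permutation of tensor factors by \(\sigma_v\) restricts to \(\phi_{\sigma_v}\) on the zero weight space. By Schur--Weyl duality these permutations span all \(\mathrm{SL}_2\)-equivariant maps. So the span in question is the set of images of \(f\) under all \(\mathrm{SL}_2^t\)-equivariant maps. Such a map acts by an arbitrary linear map on the multiplicity space of each profile. Each irreducible representation involved has a one-dimensional zero weight space, and the claim follows.

(ii) The isomorphism \(V^*\cong V\) is a signed permutation of the basis. Up to signs, it identifies \(\R^\Omega\) with the zero weight space of \(V^{\otimes(2N+26)}\). Permutations of the factors act transitively on the basis of that space and commute with the isotypic projections.

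(iii) The same identification gives \(\dim E_j=\frac{2j+1}{N+14+j}\binom{2N+26}{N+13-j}\). So \(\dim E_j/\dim E_0\to2j+1\), and \(\sum_{j\le13}(2j+1)=196\).
\end{proof}

We fix \(H\) by Lemma~\ref{lem:graph} with this \(p\). Let \(B(\mathbf j)=\{v:j_v=13\}\). Call a profile \emph{good} if \(B(\mathbf j)\) is good, and \emph{fragile} if \(B(\mathbf j)\) is within Hamming distance \(h\) of a set that is not good. Put
\[
\mathcal E=\bigoplus_{\mathbf j\text{ good}}E_{\mathbf j},\qquad
\mathcal F=\bigoplus_{\mathbf j\text{ fragile}}E_{\mathbf j},\qquad
\mathcal D=\sum_{\mathbf j}\dim E_{\mathbf j}.
\]
If a profile is drawn with probability \(\dim E_{\mathbf j}/\mathcal D\), then \(B(\mathbf j)\) contains each node independently with probability \(p\). Changing one node changes the probability of a set by a factor of at most \(1/p\). Therefore
\begin{equation}\label{eq:dims}
\dim\mathcal E\ge\mathcal D/2,\qquad
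\dim\mathcal F\le e^{-ct}\sum_{s\le h}(t/p)^s\,\mathcal D=e^{-ct+o(t)}\mathcal D .
\end{equation}

\subsubsection*{Hiding the violated wire}

For an edge \(e\) of \(H\), consider the sets of non-spare ports that have odd size in every block and violate only \(e\). Such sets exist. Start with one end of \(e\), and correct the parities of the other \(t-1\) blocks in pairs, along paths of \(H\). Let \(\nu_e\) be the uniform distribution on these sets.

An odd set \(z\) of non-spare ports of one block is completed to an element of \(\Theta\) by adding both ends of \((13-|z|)/2\in\{1,\dots,6\}\) spare wires. A \emph{completion rule} \(\iota\) fixes such a choice for every block and every \(z\). It turns \(\nu_e\) into a probability mass function \(\nu_e^\iota\) on \(\Theta^t\), supported on patterns that violate only \(e\).

Suppose that \(e\) and \(e'\) lie inside a connected set \(C\) of nodes. Toggle one end of \(e\), one end of \(e'\), and both ends of every edge of a path in \(C\) joining their blocks. This maps \(\nu_e\) to \(\nu_{e'}\) and changes nothing outside \(C\). So \(\nu_e^\iota\) and \(\nu_{e'}^\iota\) have the same marginal outside \(C\).

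Since \(\Pi_{13}\) averages over a block, it follows that for a good profile \(\Pi_{\mathbf j}\nu_e^\iota\) is the same for all edges \(e\) inside \(\core(B(\mathbf j))\). Let \(e(\mathbf j)\) be any such edge, and define
\[
f^\iota=\sum_{\mathbf j\text{ good}}\Pi_{\mathbf j}\nu^\iota_{e(\mathbf j)} .
\]
Let \(W\) be the matrix with rows \(U\in\Omega^t\) whose columns, indexed by pairs \((\sigma,\iota)\), are \(\Phi_\sigma f^\iota\). For \(g\colon\Theta^t\to\R\), let \(W[g]\) have columns \(\Phi_\sigma(gf^\iota)\). That is, each aligned entry of \(W\) is multiplied by the value of \(g\) at its pattern.

\begin{lemma}\label{lem:hide}
Let \(g\) depend only on a set \(I\) of at most \(h\) blocks. Suppose that \(g\) vanishes on every pattern whose only violated wire has no end in these blocks. Then all columns of \(W[g]\) lie in \(\mathcal F\).
\end{lemma}
\begin{proof}
Let \(\mathbf j\) not be fragile. Then \(B(\mathbf j)\setminus I\) is good; take an edge \(e\) in its core. Every profile that agrees with \(\mathbf j\) outside \(I\) is good, and its core contains \(e\) by Lemma~\ref{lem:graph}(i).

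Let \(\Pi'\) be the sum of the projections of these profiles. Then \(\Pi'f^\iota=\Pi'\nu_e^\iota\). Also \(\Pi'\) acts as the identity on the blocks in \(I\), so it commutes with multiplication by \(g\). Hence \(\Pi'(gf^\iota)=\Pi'(g\nu_e^\iota)=0\), and in particular \(\Pi_{\mathbf j}(gf^\iota)=0\). Apply Lemma~\ref{lem:spin}(i).
\end{proof}

\begin{lemma}\label{lem:rank}
Delete at most a quarter of the rows of \(W\), and the columns belonging to at most a quarter of the \(\sigma\in\Sigma^t\). The remaining matrix has rank at least \(\mathcal D/4\).
\end{lemma}
\begin{proof}
We first show that the columns of \(W\) span \(\mathcal E\). By Lemma~\ref{lem:spin}(i), we need for each good \(\mathbf j\) a rule \(\iota\) with \(\Pi_{\mathbf j}\nu_e^\iota\ne0\), where \(e=e(\mathbf j)\).

Fix \(z\) in the support of \(\nu_e\). For each \(v\notin B(\mathbf j)\), take two completions \(a_v,b_v\) of \(z_v\) that differ by exchanging one spare wire for another. Fix all other choices of the rule. The alternating sum of \(\Pi_{\mathbf j}\nu_e^\iota\) over these binary choices is a positive multiple of
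\[
\bigotimes_{v\notin B(\mathbf j)}\Pi_{j_v}(1_{a_v}-1_{b_v})\ \otimes\bigotimes_{v\in B(\mathbf j)}1 .
\]
No factor is zero. Otherwise, by symmetry, \(\Pi_{j_v}1_a=\Pi_{j_v}1_b\) whenever \(|a\setminus b|=2\). These pairs connect \(\Theta\), so the image of \(\Pi_{j_v}\) would consist of constants, contrary to \(j_v\ne13\).

Next let \(W_\sigma\) be the group of columns of \(\sigma\), and regard \(WW^\top\) as an invertible operator on \(\mathcal E\). The positive semidefinite operators
\[
(WW^\top)^{-1/2}W_\sigma W_\sigma^\top(WW^\top)^{-1/2}
\]
sum to the identity. Their traces are equal, because permuting the left vertices within blocks acts transitively on the \(W_\sigma\). The sum over the remaining \(\sigma\) has eigenvalues at most one and trace at least \(\frac34\dim\mathcal E\). So the remaining columns span at least \(\frac34\dim\mathcal E\) dimensions.

Finally, consider the vectors of \(\mathcal E\) supported on the deleted rows. Their dimension is at most the sum, over these rows, of the diagonal entries of the projection onto \(\mathcal E\). By Lemma~\ref{lem:spin}(ii) this is at most \(\frac14\dim\mathcal E\). The rank is thus at least \(\frac12\dim\mathcal E\ge\mathcal D/4\).
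\end{proof}

\subsubsection*{Rectangles}

We now show that a rectangle avoiding the zeros of \(S\) splits into pieces, each of which avoids them because of at most \(h\) blocks. This part adapts the density-restoring partitions of \cite{GLMWZ,GGKS}.

Let \(\mathbb X\) be \(\Omega\) or \(\Sigma\), let \(\mathcal X\subseteq\mathbb X^t\), and let \(I\subseteq[t]\). An \emph{\(I\)-slice} of \(\mathcal X\) is obtained by fixing the values of the blocks in \(I\); we view it as a subset of \(\mathbb X^{[t]\setminus I}\). Call \(\mathcal X\) \emph{\(I\)-spread} if, in every nonempty \(I\)-slice and for every \(J\subseteq[t]\setminus I\), each value of the blocks in \(J\) has probability at most \((K/|\mathbb X|)^{|J|}\).

\begin{lemma}\label{lem:partition}
For every rectangle in \(\Omega^t\times\Sigma^t\), one can delete at most a \(4\cdot2^{-h}\) fraction of \(\Omega^t\) and of \(\Sigma^t\) so that the rest of the rectangle is covered by at most \(4(2t)^h\) disjoint subrectangles of the original one. For each of them, both sides are \(I\)-spread for a common set \(I\) with \(|I|\le h\).
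\end{lemma}
\begin{proof}
Let \(\Psi_I(\mathcal X)\) be the average, over all values of the blocks in \(I\), of the square root of the density of the slice. It lies between the density of \(\mathcal X\) and \(1\). We claim that \(\mathcal X\) splits into sets \(\mathcal X_J\), for \(J\subseteq[t]\setminus I\), such that
\begin{equation}\label{eq:split}
\mathcal X_J\text{ is }(I\cup J)\text{-spread},\qquad
\Psi_{I\cup J}(\mathcal X_J)\le2K^{-|J|/2}\Psi_I(\mathcal X).
\end{equation}

In each slice repeat the following until nothing remains. Take an inclusion-maximal \(J\), possibly empty, with a value whose probability in the remainder is at least \((K/|\mathbb X|)^{|J|}\). Move the elements with that value to \(\mathcal X_J\). No set and value occur twice in one slice, so these pieces are the \((I\cup J)\)-slices of \(\mathcal X_J\). Maximality makes \(\mathcal X_J\) spread.

Let the \(i\)-th piece and the remainder from which it is taken have densities \(m_i\) and \(r_i\) in \(\mathbb X^{[t]\setminus I}\). As a new slice the piece has density \(d_i=m_i|\mathbb X|^{|J|}\ge K^{|J|}r_i\). Hence
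\[
|\mathbb X|^{-|J|}\sqrt{d_i}=m_i/\sqrt{d_i}\le K^{-|J|/2}m_i/\sqrt{r_i}.
\]
Since \(\sum_im_i/\sqrt{r_i}\le2\sqrt{r_1}\), the claim follows.

Start with \(I=\emptyset\) and split the two sides alternately, each time replacing \(I\) by \(I\cup J\). Abort a branch as soon as \(|I|>h\). Stop it when a step other than the first has \(J=\emptyset\); both sides are then \(I\)-spread.

A branch ending with \(|I|=s\) has at most \(s+2\) steps, and there are at most \(2(2t)^s\) such branches. This bounds the number of stopped branches. By \eqref{eq:split}, the product of the densities of the two sides of a branch is at most \(2^{s+2}K^{-s/2}=4(4t)^{-2s}\). Delete the sparser side of every aborted branch. The total density deleted is at most \(\sum_{s>h}2(2t)^s\cdot2(4t)^{-s}\le4\cdot2^{-h}\).
\end{proof}

\begin{lemma}\label{lem:range}
Let both sides of a rectangle be \(I\)-spread, and let it contain an aligned pair with pattern \(w\). Then it contains an aligned pair with pattern \(w'\), for every \(w'\in\Theta^t\) that agrees with \(w\) on \(I\).
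\end{lemma}
\begin{proof}
We begin with one block and an element \(a\in\Theta\). Draw \((X,Y)\) uniformly from \(\Omega\), and then \(\sigma\in\Sigma\) uniformly subject to \(\sigma(a\cup Y)=X\). Then \(\sigma\) is uniform and independent of \(Y\). We claim that, for \(b\colon\Sigma\to\R\) of mean zero,
\begin{equation}\label{eq:mix}
\bigl\|\E[b(\sigma)\mid X,Y]\bigr\|_2\le\lambda\|b\|_2,\qquad\lambda=\sqrt{2^{26}/N}=\frac1{2Kt}.
\end{equation}

The argument is that of quasirandom groups \cite{Gow}. Put \(n=N+26\) and identify \(\Sigma\) with the symmetric group. For \(D\subseteq\Gamma\sqcup R\), let \(P_D\) be conditional expectation given \(\sigma(D)\). The average of \(P_D\) over all sets of one size is central. It acts on an irreducible representation \(\varrho\) as the dimension of the space fixed by the stabilizer of \(D\), divided by \(\dim\varrho\). The permutation representation on sets of one size is multiplicity-free, and its nontrivial constituents have dimension at least \(n-1\). So the average of \(\|P_Db\|_2^2\) over these sets is at most \(\|b\|_2^2/(n-1)\).

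A given \(Y\) has probability \(\binom n{|Y|+13}/|\Omega|\). Enlarging the sum over the sets \(D=a\cup Y\) to all sets \(D\), the square of the left side of \eqref{eq:mix} is at most
\[
\frac1{|\Omega|}\sum_s\binom ns^2\frac{\|b\|_2^2}{n-1}
=\frac{\binom{2N+52}{N+26}}{\binom{2N+26}{N+13}}\cdot\frac{\|b\|_2^2}{n-1}
\le\frac{2^{26}}N\|b\|_2^2 .
\]
This proves \eqref{eq:mix}.

Now take the two \(I\)-slices through the given pair. Let \(\alpha\) and \(\beta\) be the densities of their uniform distributions with respect to the uniform measure. Couple the blocks \(v\notin I\) independently as above, with \(a=w'_v\).

Write \(\alpha=\sum_J\alpha_J\), where \(\alpha_J\) depends only on the blocks in \(J\) and has mean zero in each of them. Do the same for \(\beta\). Spreadness bounds the marginal densities on \(J\) by \(K^{|J|}\), so \(\|\alpha_J\|_2^2,\|\beta_J\|_2^2\le K^{|J|}\). The coupling has uniform marginals, so \(\E[\alpha_J\beta_{J'}]=0\) for \(J\ne J'\). Tensorizing \eqref{eq:mix} gives \(|\E[\alpha_J\beta_J]|\le(\lambda K)^{|J|}\). Therefore
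\[
\E[\alpha\beta]\ge2-(1+\lambda K)^t\ge2-e^{1/2}>0 .
\]
So the coupling hits the two slices simultaneously, which gives the required pair.
\end{proof}

\subsubsection*{Comparing ranks}

Suppose that \(S=\sum_{i=1}^mu_iv_i^\top\) is zero-preserving and \(m\le2^h/16\). The support of each term is a rectangle containing no zero of \(S\). Apply Lemma~\ref{lem:partition} to all \(m\) rectangles. In total at most a quarter of \(\Omega^t\) and a quarter of \(\Sigma^t\) are deleted. We compare ranks on the remaining rows and columns.

Consider one of the subrectangles \(\mathcal U\times\mathcal M\), with its set \(I\). Let \(g_I(w)=0\) if some pattern with exactly one violated wire agrees with \(w\) on \(I\), and let \(g_I(w)=1\) otherwise. By Lemma~\ref{lem:range} and \eqref{eq:slack}, we have \(g_I=1\) at every aligned pair of \(\mathcal U\times\mathcal M\). So \(W\) and \(W[g_I]\) agree on this subrectangle, and by Lemma~\ref{lem:hide} the rank of \(W\) there is at most \(\dim\mathcal F\).

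Scaling rows by \(u_i\) and columns by \(v_i\) does not increase rank. Summing over all terms and subrectangles, and using \eqref{eq:slack}, we get
\[
\operatorname{rank}W[k-1]\le4m(2t)^h\dim\mathcal F .
\]

The indicator that a given wire is violated also satisfies the hypothesis of Lemma~\ref{lem:hide}, with \(I\) the blocks of its ends. So all columns of \(W[k]\) lie in \(\mathcal F\). Since \(W=W[k]-W[k-1]\), Lemma~\ref{lem:rank} and \eqref{eq:dims} give
\[
\mathcal D/4\le\operatorname{rank}W\le\bigl(1+4m(2t)^h\bigr)\dim\mathcal F\le e^{-ct+o(t)}\mathcal D .
\]
This is false for large \(t\), which proves Theorem~\ref{thm:matching}. \qed

\section{Concluding remarks}

Theorem~\ref{thm:dichotomy} determines the exponent of \(T\) for a fixed lift. Its constants, and the horizon from which the lower bound applies, depend on the lift. The lower bound is proved for adaptive adversaries and for Algorithm~\ref{alg} as stated, with a constant learning rate, a projection in every round, and uncorrected estimates. The upper bound does not assert that a resolving lift admits fast projections.

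We did not optimize the exponent \(1/12\). The blocks have to grow with \(t\) only because of Lemmas~\ref{lem:partition} and~\ref{lem:range}; the rest of the proof works with blocks of constant size. We leave open whether \(\zrk(S_r)=2^{\Omega(r)}\), which would contain the theorem of Rothvo\ss{} in full.

\end{document}
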